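\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\vol}[2]{#1\langle #2\rangle}

\begin{document}
\title{Axiomatizing approximate anonymity and inclusion up to a polylogarithmic factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate anonymity and inclusion}
\institute{}
\maketitle

\begin{abstract}
We study the implication problem over finite teams for quantity approximate $k$-anonymity and inclusion atoms, which tolerate a given number of erroneous values. Using auxiliary formulas, we give a sound proof system for the two kinds of atoms together, in all arities. It is complete up to a factor in the approximations of the assumptions and in the anonymity degree of the conclusion. For a fixed number of variables and atoms, this factor is polylogarithmic in the numerical parameters. We also prove three negative results that hold already for the usual $k$-anonymity atoms. No sound system of rules between atoms with boundedly many premises is complete, which refutes a conjecture of V\"a\"an\"anen. With numbers in binary, implication is coNEXPTIME-complete. Finally, it is undecidable whether a rule that infers a $k^2$-anonymity atom from $k$-anonymity atoms is sound for all $k$.
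\end{abstract}

\section{Introduction}

A published table is often required to hide some attributes from a reader who knows some others, and in practice a few exceptions have to be accepted. One would like to know what else follows from such guarantees. We study this question in team semantics, where a team corresponds to a database with one relation.

The \emph{$k$-anonymity atom} $x\Upsilon^k y$ says that each value of $x$ occurs with at least $k$ values of $y$. V\"a\"an\"anen \cite{anonymity} gave rules for these atoms, conjectured that they are complete, and proved the conjecture for the subclass of simple atoms. H\"aggblom \cite{inclusion} introduced the \emph{quantity approximate inclusion atom} $x\subseteq_n y$, under which $n$ values of $x$ may be absent from $y$, and studied its axiomatization under an arity restriction. She also proposed the corresponding approximate anonymity atom, which we write $x\Upsilon^k_n y$, and asked for completeness results for it. For the downward-closed approximate atoms, see \cite{dependence,exclusion,revisited}.

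The two kinds of atoms interact. Let $xz$ list students with the courses they attend, and let $yw$ list the registrations. If every student attends five courses and at most ten attendances are unregistered, then at most two students have no registration at all. That is, $x\Upsilon^5 z$ and $xz\subseteq_{10}yw$ imply $x\subseteq_2 y$.

Our first result is a system of six rules for the joint implication problem, with no restriction on arities. Its intermediate formulas say that the rows of a team are covered by a few small relations. We show that
\[
\Sigma^*\models\varphi^*\quad\Longrightarrow\quad\Sigma\vdash\varphi\quad\Longrightarrow\quad\Sigma\models\varphi .
\]
Here $\Sigma^*$ multiplies the approximations in $\Sigma$ by a factor $K$, and $\varphi^*$ multiplies the anonymity degree of $\varphi$, if it has one, by $K$. For a fixed number of variables and atoms, $K$ is polylogarithmic in the numbers that occur. The proof gives an algorithm for implication up to this factor, which runs in polynomial time when the number of variables is bounded.

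We then show what prevents a simpler answer, even without approximations. No sound system of rules between atoms with boundedly many premises is complete, so V\"a\"an\"anen's conjecture is false. With numbers in binary, the exact implication problem is coNEXPTIME-complete. Moreover, although each single implication is decidable, the sound rules cannot be enumerated: it is $\Pi^0_1$-complete to decide whether a rule of the form
\[
\text{if } u_1\Upsilon^k v_1,\ \dots,\ u_r\Upsilon^k v_r,\text{ then } x\Upsilon^{k^2}y
\]
is sound for all $k$, already for empty $x$. To prove this, we determine the least size of a nonempty team satisfying such premises up to a factor polylogarithmic in $k$.

The closest earlier work outside team semantics concerns \emph{upper} bounds on the number of values of $y$ per value of $x$. These are the numerical dependencies of Grant and Minker \cite{grant}, which also lack a finite axiomatization, and the degree constraints used to bound the sizes of joins \cite{panda}. We borrow the use of products as extremal relations from \cite{agm}, and the idea of splitting by degree at a polylogarithmic cost from \cite{alon,panda}. Lower bounds on degrees, like inclusion atoms, demand new rows that in turn create new demands. The main difficulty is to keep the loss from accumulating over an unbounded number of such steps.

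\section{Preliminaries}

A team $T$ is a finite set of assignments $s:V\longrightarrow M$ from variables to values. The letters $x,y,u,v,\dots$ denote finite sequences of variables without repetitions, and $\varepsilon$ is the empty sequence. We treat a sequence as a set when its order does not matter. We write
\[
T[x]=\{s(x)\mid s\in T\}\quad\text{and}\quad T_{x=a}[y]=\{s(y)\mid s\in T,\ s(x)=a\}.
\]
The assignment $s[a/v]$ is $s$ with the value of $v$ changed to $a$. We let $\mathbb N_+=\{1,2,\dots\}$.

\begin{definition}[\cite{inclusion}]
An \emph{inclusion atom} has the form $x\subseteq_n y$ with $|x|=|y|$, and an \emph{anonymity atom} has the form $x\Upsilon^k_n y$ with $x$ and $y$ disjoint. We call $n\in\mathbb N$ the \emph{approximation} and $k\in\mathbb N_+$ the \emph{degree}. The \emph{errors} of the atoms in $T$ are
\begin{align*}
\Err_T(x\subseteq_n y)&=T[x]\setminus T[y],\\
\Err_T(x\Upsilon^k_n y)&=\{a\in T[x]\mid |T_{x=a}[y]|<k\}.
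\end{align*}
The team satisfies the atom if and only if there are at most $n$ errors.
\end{definition}

Disjointness is no restriction, since deleting the variables of $x$ from $y$ does not change the errors. Atoms with approximation $0$ are called \emph{exact}, and we omit their subscript. Exact atoms are union-closed. We write $\Upsilon^k y$ for $\varepsilon\Upsilon^k y$, which says of a nonempty team that $|T[y]|\geq k$. The atom $x\Upsilon^2_n\varepsilon$ says that $|T[x]|\leq n$, so upper bounds on sizes are expressible too.

Throughout, $\Sigma$ is a finite set of atoms, and $\Sigma\models\varphi$ means that every finite team satisfying $\Sigma$ satisfies $\varphi$. Satisfaction depends only on the restriction of the team to the variables of the atom. Numbers are written in binary.

\section{Quantity approximate anonymity and inclusion}\label{sec:approx}

Fix $\Sigma$ and a conclusion $\varphi$, which is either $x\subseteq_n y$ or $x\Upsilon^k_n y$. Let $V$ be the set of their variables, and assume that $d:=|V|\geq1$. A derivation argues by contradiction about a team $T\models\Sigma$ and a set $A$ of exactly $n+1$ errors of $\varphi$ in $T$.

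\begin{definition}
Each \emph{term} $R$ has an arity and a \emph{bound} $\|R\|$, and denotes a relation once $T$ and $A$ are given.
\begin{itemize}
\item For $\sigma\in\Sigma$, the term $E_\sigma$ denotes $\Err_T(\sigma)$. Its bound is the approximation of $\sigma$.
\item If $\varphi$ is an anonymity atom, the term $F$ denotes $\{s(xy)\mid s\in T,\ s(x)\in A\}$. Its bound is $(n+1)(k-1)$.
\item If $R$ has arity $r$, $1\leq i\leq r$ and $e\in\mathbb N_+$, then $\partial^e_iR$ denotes the set of $(r-1)$-tuples that can be extended to a tuple of $R$ in at least $e$ ways by inserting a value at place $i$. Its bound is $\lfloor\|R\|/e\rfloor$.
\end{itemize}
A \emph{literal} is an expression $R(w)$, where $|w|$ is the arity of $R$, and its bound is $\|R\|$. A \emph{clause} is a finite set of literals, read as a disjunction.
\end{definition}

By induction, $R$ denotes a relation with at most $\|R\|$ tuples. In particular, literals of bound $0$ are false. A \emph{guard} is either $\varepsilon$ or a sequence $z$ of length $|x|$. The formula $z\triangleright C$ says that every $s\in T$ with $s(z)\in A$ satisfies the clause $C$, and $\varepsilon\triangleright C$ says that every $s\in T$ does. The two readings agree when $x=\varepsilon$.

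Variables are eliminated from clauses by the pigeonhole principle. Let $w$ be a single variable and $c\in\mathbb N_+$. We write $C\rightsquigarrow^c_w C'$ if $C'$ arises as follows. The literals without $w$ are kept. The $j$th literal that contains $w$, say $R(w'ww'')$, is replaced by $\partial^{e_j}_{|w'|+1}R(w'w'')$, where the numbers $e_j$ satisfy $\sum_j(e_j-1)<c$. For $v=v_1\dots v_r$ and $c\in\mathbb N_+^r$, we write $C\rightsquigarrow^c_vC'$ if $C'$ arises by eliminating $v_r,\dots,v_1$, in this order, with the numbers $c_r,\dots,c_1$.

A finite set $S\subseteq\mathbb N_+^r$ is \emph{$j$-unavoidable} if fewer than $j$ vectors in $\mathbb N_+^r$ dominate no member of $S$ in the coordinatewise order.

\begin{definition}
We write $\Sigma\vdash\varphi$ if $\varphi$ can be derived with the rules $C1$--$C6$.
\begin{enumerate}[align=left]
\item[$(C1)$] If $\varphi$ is an inclusion atom, $y\triangleright\emptyset$. Otherwise, $x\triangleright\{F(xy)\}$.

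\item[$(C2)$] If $z\triangleright C$ or $\varepsilon\triangleright C$, and $C'$ contains all literals of $C$ with positive bound, then $z\triangleright C'$.

\item[$(C3)$] If $z\triangleright C$ and $C\rightsquigarrow^1_wC'$ for a variable $w$, then $z\triangleright C'$.

\item[$(C4)$] Let $\sigma=u\subseteq_mv$ be in $\Sigma$. If $z\triangleright C$, with all variables in $v$, then $z'\triangleright C'\cup\{E_\sigma(u)\}$, where $z'$ and $C'$ arise from $z$ and $C$ by renaming $v$ to $u$.

\item[$(C5)$] Let $\sigma=u\Upsilon^j_mv$ be in $\Sigma$, let the variables of $z$ be in $u$, and let $S\subseteq\mathbb N_+^{|v|}$ be $j$-unavoidable. If for each $c\in S$ we have $z\triangleright C_c$, with all variables in $uv$, and $C_c\rightsquigarrow^c_vC'_c$, then $z\triangleright\{E_\sigma(u)\}\cup\bigcup_{c\in S}C'_c$.

\item[$(C6)$] Let $S\subseteq\mathbb N_+^{|x|}$ be $(n+1)$-unavoidable. If for each $c\in S$ we have $x\triangleright C_c$, with all variables in $x$, and $C_c\rightsquigarrow^c_xC'_c$ where all literals of $C'_c$ have bound $0$, then $\varphi$.
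\end{enumerate}
\end{definition}

In the example from the introduction, $C1$ gives $y\triangleright\emptyset$, and $C4$ gives $x\triangleright\{E(xz)\}$ with $\|E\|=10$. By $C5$ with $S=\{5\}$ and $C2$, we get $x\triangleright\{\partial^5_2E(x)\}$, a literal of bound $2$. Now $C6$ with $S=\{3\}$ gives $x\subseteq_2y$.

Soundness rests on the next lemma. The counting of shapes in its proof is known from the lex game of \cite{lex}.

\begin{lemma}\label{shape}
Let $S\subseteq\mathbb N_+^r$ be $j$-unavoidable, and let $X\subseteq M^r$ be finite with $|X|\geq j$. Then some $c\in S$ has the following property. If $C\rightsquigarrow^c_vC'$ and $s[a/v]$ satisfies $C$ for all $a\in X$, then $s$ satisfies $C'$.
\end{lemma}
\begin{proof}
For $r=0$, say that $X$ has the empty vector as a \emph{shape} if $X\neq\emptyset$. For $r>0$, say that $X$ has shape $c_1c'$ if there are at least $c_1$ values $a$ for which $X_a=\{a'\mid aa'\in X\}$ has shape $c'$. The shapes of $X$ form a downward-closed subset of $\mathbb N_+^r$. For fixed $c'$, the number of shapes $c_1c'$ of $X$ equals the number of values $a$ such that $X_a$ has shape $c'$. Summing over $c'$ and using induction, $X$ has $\sum_a|X_a|=|X|$ shapes. One of them dominates a member of $S$, so $X$ has a shape $c\in S$.

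We show by induction on $r$ that every shape $c$ has the stated property. The case $r=0$ is trivial. Otherwise, let $C''$ be the clause reached after eliminating $v_r,\dots,v_2$. By induction, $s[a/v_1]$ satisfies $C''$ for at least $c_1$ values $a$. If one of these assignments satisfies a literal without $v_1$, we are done. If not, since $\sum_i(e_i-1)<c_1$, there is an $i$ such that the $i$th literal containing $v_1$ is satisfied for at least $e_i$ values $a$. Then $s$ satisfies its replacement in $C'$.
\qed\end{proof}

\begin{lemma}[Soundness]
If $\Sigma\vdash\varphi$, then $\Sigma\models\varphi$.
\end{lemma}
\begin{proof}
Suppose that $T\models\Sigma$ and that $A$ is a set of $n+1$ errors of $\varphi$. We check that all derived formulas $z\triangleright C$ are true. This is immediate for $C1$--$C3$.

For $C4$ and $C5$, let $s\in T$ meet the guard of the derived formula, and assume that $s(u)$ is not an error of $\sigma$. In $C4$, some $t\in T$ has $t(v)=s(u)$. Then $t$ meets the guard $z$ and satisfies $C$, so $s$ satisfies $C'$. In $C5$, the set $X=T_{u=s(u)}[v]$ has at least $j$ elements. For $a\in X$, the assignment $s[a/v]$ agrees on $uv$ with a row that meets the guard, so it satisfies every $C_c$. By \Cref{shape}, $s$ satisfies some $C'_c$.

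The derivation ends with $C6$. Since $A\subseteq T[x]$, \Cref{shape} with $X=A$ shows that a literal of bound $0$ is true, a contradiction.
\qed\end{proof}

Let $N\geq2$ be the least integer that exceeds all numbers in $\Sigma\cup\{\varphi\}$, and put
\begin{gather*}
h=\lceil\log_2N\rceil+1,\qquad L=(|\Sigma|+1)\bigl(d(h+1)\bigr)^d,\\
\kappa=2hL,\qquad K=\bigl((d+1)h\kappa\bigr)^d .
\end{gather*}
Thus $K\leq((|\Sigma|+1)dh)^{O(d^2)}$. Let $\Sigma^*$ be $\Sigma$ with every approximation multiplied by $K$. Let $\varphi^*=\varphi$ if $\varphi$ is an inclusion atom, and let $\varphi^*=x\Upsilon^{Kk}_ny$ otherwise.

\begin{theorem}[Completeness up to the factor $K$]\label{compl}
Let $\Sigma\cup\{\varphi\}$ be a finite set of quantity approximate anonymity and inclusion atoms of any arities. If $\Sigma^*\models\varphi^*$, then $\Sigma\vdash\varphi$.
\end{theorem}

If the assumptions are exact, then $\Sigma^*=\Sigma$, and only the degree of the conclusion is affected.

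The counterexample team will be a union of products. Let $P=\{1,2,4,\dots,2^{h-1}\}$, so that $\max P\geq N$. A \emph{box} is a partial function $b$ from $V$ to $P$. Its \emph{volume} on a sequence $w$ in its domain is $\vol bw=\prod_ib(w_i)$. A \emph{position} is a pair $(z,b)$ of a guard and a box defined on the variables of the guard. It is \emph{initial} if $z=x$, $\dom(b)=x$ and $\kappa^{|x|}\vol bx\geq n+1$. A set $W$ of positions is \emph{stable} if the following hold for all $(z,b)\in W$.
\begin{enumerate}[label=(\arabic*)]
\item\label{s1} $W$ contains every position $(z',b')$ such that $z'\in\{z,\varepsilon\}$ and $b$ extends the restriction of $b'$ to $\{w\mid b'(w)>1\}$.
\item\label{s2} If $u\subseteq_mv$ is in $\Sigma$, $\dom(b)=u$ and $\vol bu>m$, then $W$ contains the position obtained from $(z,b)$ by renaming $u$ to $v$.
\item\label{s3} If $u\Upsilon^j_mv$ is in $\Sigma$, $\dom(b)=u$ and $\vol bu>m$, then $(z,b')\in W$ for some extension $b'$ of $b$ to $uv$ with $\kappa^{|v|}\vol{b'}v\geq j$.
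\item\label{s4} If $\varphi$ is an inclusion atom, then $z\neq y$. If it is an anonymity atom, $z=x$ and $\dom(b)=V$, then $\vol b{xy}\leq(n+1)(k-1)$.
\end{enumerate}
\Cref{compl} is the combination of the next two lemmas.

\begin{lemma}\label{open}
If $\Sigma\not\vdash\varphi$, then some stable set contains an initial position.
\end{lemma}
\begin{proof}
Call a literal \emph{dyadic} if its variables are in $V$ and all its operators $\partial^e_i$ have $e\in P$. A dyadic literal built on a term $E_\sigma$ or $F$ of arity $r\leq d$ is described by $r$ symbols, each being one of $dh$ operators or one of $d$ variables. Hence there are at most $L$ dyadic literals. For a box $b$, let
\[
C_b=\{R(w)\text{ dyadic}\mid w\text{ is in }\dom(b)\text{ and }\|R\|<\vol bw\}.
\]
For $e\in P^r$, define $e^\sharp\in\mathbb N_+^r$ by $e^\sharp_i=L(e_i-1)+1$. We need two observations.

\emph{Elimination.} Let $b'$ extend $b$ by giving the new variables $v_1\dots v_r$ the values $e\in P^r$. Then $C_{b'}\rightsquigarrow^{e^\sharp}_vC'$ for some $C'\subseteq C_b$. Indeed, when eliminating $v_i$, use the superscript $e_i$ for every literal containing $v_i$. This is allowed, because there are at most $L$ such literals. They remain dyadic, their volume is divided by $e_i$, and their bound is divided by $e_i$ and rounded down. Since we land in $C_b$ itself, no loss accumulates along a derivation.

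\emph{Unavoidability.} For $1\leq j\leq N$, the set
\[
S_{j,r}=\Bigl\{e^\sharp\Bigm| e\in P^r,\ \kappa^r\prod\nolimits_ie_i\geq j\Bigr\}
\]
is $j$-unavoidable. Indeed, let $c$ dominate none of its members, and choose each $e_i\in P$ maximal with $e_i^\sharp\leq c_i$. Then $\kappa^r\prod_ie_i<j\leq N$, so $2e_i\in P$, and maximality gives $c_i\leq2Le_i$. Each of the at most $h^r$ possible vectors $e$ thus accounts for at most $(2L)^r\prod_ie_i<j/h^r$ vectors $c$.

Let $W$ be the set of positions $(z,b)$ for which $z\triangleright C_b$ is not derivable. We show that a failure of any of \ref{s1}--\ref{s4} at $(z,b)$ yields a derivation of $z\triangleright C_b$.

If \ref{s1} fails, then $z'\triangleright C_{b'}$ is derivable. Eliminating the variables with $b'(w)=1$ by $C3$ leaves a subset of $C_b$, and we apply $C2$. In \ref{s2} and \ref{s3}, the assumption $\vol bu>m$ means that $E_\sigma(u)\in C_b$ for the atom $\sigma$ in question. If \ref{s2} fails, we apply $C4$. If \ref{s3} fails, we apply $C5$ with $S_{j,|v|}$ and the eliminations above, followed by $C2$. If \ref{s4} fails, we apply $C1$ and $C2$. Hence $W$ is stable.

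For the box with empty domain, all literals of $C_b$ have bound $0$. So if $W$ contained no initial position, $C6$ with $S_{n+1,|x|}$ would derive $\varphi$.
\qed\end{proof}

\begin{lemma}\label{team}
If a stable set $W$ contains an initial position $(x,\beta)$, then $\Sigma^*\not\models\varphi^*$.
\end{lemma}
\begin{proof}
Let $l=|x|$. Consider pairs $(\tau,b)$ of a colouring $\tau:V\longrightarrow\{0,\dots,l\}$ and a box with domain $V$, such that each colour $i\geq1$ is used at most once, and only on a variable $w$ with $b(w)=\beta(x_i)$. If all the colours $1,\dots,l$ are used, let $z_\tau$ list the variables of these colours in order. Otherwise, let $z_\tau=\varepsilon$. Call the pair \emph{admissible} if $(z_\tau,b)\in W$. There are at most $((d+1)h)^d$ admissible pairs. Let $T$ be the union, over all of them, of the teams
\[
T_{\tau,b}=\bigl\{s\bigm| s(w)\in\{\tau(w)\}\times\{1,\dots,\kappa b(w)\}\text{ for all }w\in V\bigr\}.
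\]

Let $\sigma\in\Sigma$ have left side $u$ and approximation $m$. We claim that $s(u)$ is not an error of $\sigma$ if $s\in T_{\tau,b}$ for an admissible pair with $\vol bu>m$. Let $z=z_\tau$ if the variables of $z_\tau$ are in $u$, and let $z=\varepsilon$ otherwise. By \ref{s1}, $(z,b{\restriction}u)\in W$.

If $\sigma$ is $u\subseteq_mv$, copy the colours and box values from $u$ to $v$, and give all variables outside $v$ colour $0$ and box value $1$. The new pair is admissible by \ref{s2} and \ref{s1}, so $s(u)\in T[v]$. If $\sigma$ is $u\Upsilon^j_mv$, take $b'$ from \ref{s3} and extend it to $V$ with the value $1$. Keep the colours on $u$ and use colour $0$ elsewhere. This pair is admissible by \ref{s1}, and in its team $s(u)$ occurs with $\kappa^{|v|}\vol{b'}v\geq j$ values of $v$. This proves the claim.

A pair with $\vol bu\leq m$ contributes at most $\kappa^dm$ values of $u$. Hence $\sigma$ has at most $Km$ errors, and $T\models\Sigma^*$.

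Let $A=\prod_{i=1}^l(\{i\}\times\{1,\dots,\kappa\beta(x_i)\})$. Then $|A|\geq n+1$, and $A\subseteq T[x]$ by \ref{s1}. If $\varphi$ is an inclusion atom, a row $s\in T_{\tau,b}$ with $s(y)\in A$ would force $z_\tau=y$, contrary to \ref{s4}. If $\varphi$ is an anonymity atom, a row $s\in T_{\tau,b}$ with $s(x)\in A$ forces $z_\tau=x$, and hence $\kappa^{|x|}\vol bx\geq n+1$. By \ref{s4}, the number of values of $y$ in $T_{\tau,b}$ is then $\kappa^{|y|}\vol by\leq\kappa^d(k-1)$. So $|T_{x=a}[y]|\leq K(k-1)$ for all $a\in A$. In both cases, all elements of $A$ are errors of $\varphi^*$.
\qed\end{proof}

\begin{theorem}[Complexity up to the factor $K$]\label{alg}
There is an algorithm that, given $\Sigma$ and $\varphi$, correctly reports one of $\Sigma\vdash\varphi$ and $\Sigma^*\not\models\varphi^*$. It runs in exponential time, and in polynomial time if the number of variables is bounded.
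\end{theorem}
\begin{proof}
There are at most $((d+1)(h+1))^d$ positions. Start with all of them, and repeatedly delete a position at which one of \ref{s1}--\ref{s4} fails. No member of a stable set is ever deleted, so we obtain the largest stable set. If it contains an initial position, \Cref{team} applies. Otherwise $\Sigma\vdash\varphi$ by \Cref{open}.
\qed\end{proof}

\section{Exact implication}\label{sec:exact}

We first refute the conjecture from \cite{anonymity}. As in \cite{cfp}, we exhibit a set of atoms that is closed under all rules with few premises, but not under implication. The teams used are illustrated in \Cref{teams}.

\begin{theorem}[Incompleteness]\label{incompl}
No sound system of rules between anonymity and inclusion atoms, with a bounded number of premises per rule, derives all implications between exact anonymity atoms.
\end{theorem}
\begin{proof}
Suppose that all rules have fewer than $r$ premises, where $r\geq2$. For single variables $z_1,\dots,z_r,w$, let
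\[
\Sigma=\{\Upsilon^2z_1\dots z_r\}\cup\{z_i\Upsilon^2w\mid1\leq i\leq r\}\quad\text{and}\quad\varphi=\Upsilon^4z_1\dots z_rw .
\]
In a nonempty team satisfying $\Sigma$, some $z_i$ has two values, each occurring with two values of $w$. Hence $\Sigma\models\varphi$.

In the following teams, all variables not mentioned are constant. In $T_i$, the values of $z_iw$ are $00$ and $11$. In $U_i$, they are all four Boolean pairs. In $U_{ij}$, for $i\neq j$, the values of $z_iz_j$ are all four Boolean pairs and $w=z_i+z_j\bmod2$. The teams $U_i$ and $U_{ij}$ satisfy $\Sigma$. Let $\Gamma$ be the set of exact anonymity atoms that follow from $\Sigma$ and hold in some $T_i$. Then $\Sigma\subseteq\Gamma$, while $\varphi$ fails in every $T_i$.

Each atom $u\Upsilon^kv$ in $\Gamma$ fails in at most one $T_j$. This is clear if $k=1$. Otherwise, as the atom holds in some $T_i$, we have $k=2$ and $w$ is not in $u$. As it holds in $U_j$, the sequence $v$ contains $z_j$ or $w$. So it holds in $T_j$ unless $z_j$ is in $u$. As it holds in every $U_{ij}$, at most one $z_j$ is in $u$. It follows that any set $\Delta$ of fewer than $r$ atoms of $\Gamma$ holds in some $T_i$. Every exact anonymity atom implied by $\Delta$ is therefore in $\Gamma$.

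Any other atom implied by $\Delta$ is valid or follows from a single atom of $\Gamma$. For an atom $u\subseteq_mv$, a product of large disjoint sets, which satisfies $\Sigma$, shows that $u=v$. An atom $\varepsilon\Upsilon^k_mv$ with $m\geq1$ is valid. If $\Delta\models u\Upsilon^k_mv$ with $u\neq\varepsilon$, then $\Delta\models u\Upsilon^kv$, since otherwise we could take the union of $m+1$ copies of a counterexample with disjoint values. By induction, every atom derivable from $\Sigma$ follows from a single atom of $\Gamma$, and thus holds in some $T_i$. Hence $\varphi$ is not derivable.
\qed\end{proof}

\begin{table}[t]
\centering
\caption{The teams $T_1$, $U_1$ and $U_{12}$, from left to right, for $r=3$. The last two satisfy $\Sigma$, and the first violates only the assumption $z_1\Upsilon^2w$.}\label{teams}
$\begin{array}[t]{cccc}
\toprule
\,z_1\,&\,z_2\,&\,z_3\,&\,w\,\\ \midrule
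0&0&0&0\\ 1&0&0&1\\ \bottomrule
\end{array}
\qquad\quad
\begin{array}[t]{cccc}
\toprule
\,z_1\,&\,z_2\,&\,z_3\,&\,w\,\\ \midrule
0&0&0&0\\ 0&0&0&1\\ 1&0&0&0\\ 1&0&0&1\\ \bottomrule
\end{array}
\qquad\quad
\begin{array}[t]{cccc}
\toprule
\,z_1\,&\,z_2\,&\,z_3\,&\,w\,\\ \midrule
0&0&0&0\\ 0&1&0&1\\ 1&0&0&1\\ 1&1&0&0\\ \bottomrule
\end{array}$
\end{table}

The implication in the proof also holds for infinite teams, so the conjecture fails whether or not these are admitted. The next theorem shows that the factor $K$ cannot be dropped from an exponential time algorithm like that of \Cref{alg}, unless EXPTIME equals NEXPTIME.

\begin{theorem}[Complexity]\label{nexp}
For quantity approximate anonymity and inclusion atoms with numbers in binary, deciding whether $\Sigma\models\varphi$ is coNEXPTIME-complete. It is hard already for exact anonymity atoms.
\end{theorem}
\begin{proof}
\emph{Membership.} We use the notation of \Cref{sec:approx}. Let $T\models\Sigma$, and let $A$ be a set of $n+1$ errors of $\varphi$. Let $M_0$ consist of the values that occur in $A$, in the errors of the atoms of $\Sigma$, and, if $\varphi$ is an anonymity atom, in the sets $T_{x=a}[y]$ for $a\in A$. Take $N$ new values. Let $T'$ consist of all assignments obtained from a row of $T$ by replacing each value outside $M_0$ with a new value, independently at each variable. Then $|T'|\leq(|M_0|+N)^d$, which is exponential in the size of the input, and the elements of $A$ are errors of $\varphi$ in $T'$.

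Let $s'\in T'$ come from $s\in T$, and let $\sigma\in\Sigma$ have sides $u$ and $v$. If $s(u)\in\Err_T(\sigma)$, then $s'(u)=s(u)$. Otherwise $s'(u)$ is not an error in $T'$. For inclusion, make the corresponding replacements in the witness for $s(u)$. For anonymity, either all values of $v$ occurring with $s(u)$ are tuples over $M_0$ and survive, or one of them has at least $N$ replacements. So $T'\models\Sigma$, and it suffices to guess and check a counterexample of exponential size.

\emph{Hardness.} An instance of DQBF consists of a 3-CNF formula $\psi$ in variables $p_1,\dots,p_m,q_1,\dots,q_l$, with $m\geq1$, and sets $P_j\subseteq\{p_1,\dots,p_m\}$. It is true if each $q_j$ can be chosen as a Boolean function of $P_j$ so that $\psi$ always holds. This problem is NEXPTIME-complete \cite{dqbf}. The standard reduction to 3-colouring \cite{gjs} gives a graph whose vertices include the variables of $\psi$ and a triangle $g_0,g_1,g_2$, with the following property. A map from the variables to $\mathbb Z_3$ extends to a proper colouring with $g_i\mapsto i$ if and only if it is a Boolean assignment satisfying $\psi$.

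Let $Q=2^m$. Let $V$ consist of a variable $o$ and three variables $g,g',g''$ for each vertex $g$, and let $\varphi=\Upsilon^{3Q+1}V$. The teams over $V$ violating $\varphi$ are the nonempty ones with at most $3Q$ rows. For $a$ dividing $3Q$, let $\unif(u,a)$ stand for the atoms $\Upsilon^au$ and $u\Upsilon^{3Q/a}(V\setminus u)$. In a team violating $\varphi$, they say that there are exactly $3Q$ rows and that $u$ takes exactly $a$ values, equally often. Write $P_j'=\{p'\mid p\in P_j\}$, and let $\Sigma$ consist of:
\begin{enumerate}[label=(\alph*)]
\item $\unif(o,Q)$;
\item for each vertex $g$: $\unif(u,3)$ for $u\in\{g',\,g'',\,g'g,\,g''g\}$, and the atoms $o\Upsilon^3g'$, $\Upsilon^2g$ and $\Upsilon^4g'g''$;
\item for each edge $\{g,f\}$: $o\Upsilon^3gf$;
\item $\Upsilon^{2Q+1}g_0g_1p_1\dots p_m$;
\item for each $j$: $\unif(g_1'P'_j,\,3\cdot2^{|P_j|})$ and $\unif(g_1'P'_jq_j,\,3\cdot2^{|P_j|})$.
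\end{enumerate}

Suppose that the instance is true. For each $\omega\in\{0,1\}^m$, extend the resulting satisfying assignment to a colouring $\chi_\omega$ as above. For each $\omega$ and each $i\in\mathbb Z_3$, take the row with $o=\omega$, $g'=i-\chi_\omega(g)$ and $g''=(-1)^{\omega_1}g'$, in which $g=1$ if $g'=0$ and $g=0$ otherwise. This team has $3Q$ rows, and (a)--(d) are checked directly. For (e), the value of $g_1'P_j'$ corresponds bijectively to $(i,\omega{\restriction}P_j)$, which determines $q_j$. Hence $\Sigma\not\models\varphi$.

Conversely, let $T$ satisfy $\Sigma$ and violate $\varphi$. By (a), $o$ splits $T$ into $Q$ blocks of three rows. By (b), $g$ is a nonconstant function of $g'$, and also of $g''$. If $g$ had three values, then so would $g'g''$, which is excluded. So $g$ has two values. One of them corresponds to a single value of $g'$, and hence occurs exactly once in each block. Say that $g$ \emph{marks} the rows with this value. By (c), adjacent vertices mark different rows of each block. Give $g$ the colour $i$ in a block if it marks the same row as $g_i$. This is a proper colouring, so each block yields a satisfying assignment of $\psi$.

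The rows marked by $g_2$ all have the same value of $g_0g_1p_1\dots p_m$. The other rows contribute two values for each assignment to $p_1\dots p_m$ that occurs in a block. By (d), all $Q$ assignments occur.

Now consider only the rows marked by $g_1$, that is, the rows with one particular value of $g_1'$. There is one in each block, and a variable of $\psi$ marks it exactly when that variable is true in the block. On these rows, $P_j'$ takes exactly $2^{|P_j|}$ values and determines $q_j$, by (e). The sequence $P_j$ is a function of $P_j'$ and also takes $2^{|P_j|}$ values on them. So $P_j$ determines $P_j'$, and therefore $q_j$, on these rows. Hence the instance is true.
\qed\end{proof}

\section{Rules that are uniform in $k$}\label{sec:uniform}

Rules for anonymity atoms are naturally stated with the degree as a parameter. For example, $x\Upsilon^ky$ and $xy\Upsilon^kz$ imply $x\Upsilon^{k^2}yz$ for all $k$. We show that the sound rules of this kind cannot be enumerated.

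Let $V$ be a set of $d$ variables, and let $\Pi$ be a set of pairs $(u,v)$ of disjoint subsets of $V$ with $v\neq\emptyset$. Put $\Pi_k=\{u\Upsilon^kv\mid(u,v)\in\Pi\}$, and let $\mu(k)$ be the least size of a nonempty team over $V$ that satisfies $\Pi_k$. Thus $\Pi_k\models\Upsilon^jV$ if and only if $j\leq\mu(k)$.

A \emph{weight} is a function $f:V\longrightarrow\mathbb R_{\geq0}$, and we put $f(u)=\sum_{w\in u}f(w)$. A nonempty set $W$ of weights is \emph{closed} if for all $f\in W$ and $(u,v)\in\Pi$, there is $g\in W$ such that $g\geq f$ pointwise on $u$ and $g(v)\geq1$. We say that $g$ is obtained by \emph{applying} $(u,v)$ to $f$. Define
\[
\rho(\Pi)=\inf_{W\text{ closed}}\ \sup_{f\in W}f(V).
\]
The constant weight $1$ forms a closed set, so $\rho(\Pi)\leq d$. The lower bound in the next theorem uses the chain rule for entropy as in the proof of Shearer's lemma \cite{shearer}.

\begin{theorem}[Least anonymous teams]\label{size}
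For all $k\geq2$,
\[
k^{\rho(\Pi)}\leq\mu(k)\leq k^{\rho(\Pi)}\,(2d\log_2k+4)^d .
\]
\end{theorem}
\begin{proof}
For the upper bound, let $W$ be closed with $f(V)\leq\rho$ for all $f\in W$. Let $B_f$ be the team of all $s$ with $s(w)\in\{1,\dots,2^{\lceil f(w)\log_2k\rceil}\}$ for all $w$. If $g$ is obtained by applying $(u,v)$ to $f$, then each value of $u$ in $B_f$ occurs in $B_g$ with at least $k$ values of $v$. So $\bigcup_{f\in W}B_f$ satisfies $\Pi_k$. There are at most $(\rho\log_2k+2)^d$ different teams $B_f$, each of size at most $2^dk^\rho$. Now let $\rho$ tend to $\rho(\Pi)$.

For the lower bound, let $T\models\Pi_k$ be nonempty. Given a probability distribution on $T$, let $H(U)$ be the entropy, to base $k$, of the value of $U\subseteq V$. Let $W$ be the set of weights $f$ such that, for some distribution, $f(U)\leq H(U)$ for all $U$. Then $0\in W$, and $f(V)\leq\log_k|T|$ for all $f\in W$. It remains to show that $W$ is closed.

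Take $f\in W$ with its distribution, and $(u,v)\in\Pi$ with $v=v_1\dots v_r$. Define a new distribution, with entropy $H'$, as follows. Draw a value $a$ of $u$ as before, draw an element of $T_{u=a}[v]$ uniformly, and take any row with these values. Then $H'$ agrees with $H$ on subsets of $u$, and $H'(v\mid u)\geq1$. Let $g=f$ on $u$, let $g(v_i)=H'(v_i\mid uv_1\dots v_{i-1})$, and let $g=0$ elsewhere. Then $g(v)\geq1$. Since conditioning does not increase entropy, the chain rule gives, for all $U$,
\[
H'(U)\geq H'(U\cap u)+\sum_{v_i\in U}H'(v_i\mid uv_1\dots v_{i-1})\geq g(U).
\]
Hence $g\in W$.
\qed\end{proof}

Since $\mu(k)$ is computable, $\rho(\Pi)$ can be computed to any given precision. Nevertheless, it cannot be compared with $2$.

An instance of the \emph{infinite Post correspondence problem} is a finite nonempty alphabet $I$ with two morphisms $\eta,\eta'$ that map each letter to a nonempty binary word. A solution is an infinite word $\gamma\in I^\omega$ with $\eta(\gamma)=\eta'(\gamma)$. The existence of a solution is undecidable \cite{ruohonen}, and is $\Pi^0_1$-complete \cite{finkel}. We test the equality of two words by the squared difference of their numerical values, a device from the theory of probabilistic automata (see \cite{rote}).

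\begin{theorem}[Undecidability]\label{undec}
Given $V$ and $\Pi$, it is $\Pi^0_1$-complete to decide whether $\Pi_k\models\Upsilon^{k^2}V$ for all $k$. In particular, the sound rules of this form are not recursively enumerable.
\end{theorem}
\begin{proof}
A failure is witnessed by a number $k$ and a finite team, so the problem is in $\Pi^0_1$. By \Cref{size}, the rule is sound for all $k$ if and only if $\rho(\Pi)\geq2$. Given $(I,\eta,\eta')$, we construct $\Pi$ such that $\rho(\Pi)\geq2$ if and only if there is a solution.

\smallskip
\emph{Affine maps.} For $\gamma\in I^\omega$, let $X(\gamma)$ and $Y(\gamma)$ be the numbers $0.\eta(\gamma)$ and $0.\eta'(\gamma)$ in base $4$. They are equal exactly when $\gamma$ is a solution. Put
\[
\xi(\gamma)=\tfrac1{20}\bigl(X,\ Y,\ XY,\ 1-X,\ 1-Y,\ 1-X^2,\ 1-Y^2\bigr)\in[0,\tfrac1{20}]^7 .
\]
Prefixing a letter $a$ to $\gamma$ changes $X$ to $\nu+\lambda X$ and $Y$ to $\nu'+\lambda'Y$, for rationals $\nu,\nu'\in[0,\frac13]$ and $\lambda,\lambda'\in[0,\frac14]$ that depend only on $a$. We have
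\begin{align*}
(\nu+\lambda X)(\nu'+\lambda'Y)&=\nu\nu'+\nu'\lambda X+\nu\lambda'Y+\lambda\lambda'XY,\\
1-(\nu+\lambda X)&=(1-\nu-\lambda)+\lambda(1-X),\\
1-(\nu+\lambda X)^2&=\bigl(1-(\nu+\lambda)^2\bigr)+2\nu\lambda(1-X)+\lambda^2(1-X^2),
\end{align*}
and likewise for $Y$. Hence $\xi(a\gamma)=\Phi_a(\xi(\gamma))$ for an affine map $\Phi_a$ with nonnegative rational coefficients. In each component $\Phi_{a,p}$, the constant term is at most $\frac1{20}$ and the linear coefficients sum to at most $\frac14$. Finally, let $\psi(\xi)=\xi_3+\frac12\xi_6+\frac12\xi_7+\frac{19}{20}$, so that
\[
\psi(\xi(\gamma))=1-\tfrac1{40}\bigl(X(\gamma)-Y(\gamma)\bigr)^2 .
\]
Let $D$ be a common denominator of all coefficients of $\psi$ and of the maps $\Phi_a$.

\smallskip
\emph{The set $\Pi$.} A \emph{register} is an element $R$ of $\mathbb Z_3\times I$. For each $p=1,\dots,7$, it has a \emph{cell} $R_p$ consisting of $D$ variables, and a \emph{spare} variable $\bar R_p$. The set $V$ consists of all these variables and further variables $e_0,e_1,\dots,e_D$. We write $R\to_aR'$ if $R=(i,b)$ and $R'=(i+1,a)$ for some $i$ and $b$. For an affine form $\theta=\theta_0+\sum_q\theta_q\xi_q$, a \emph{$\theta$-selection} from $R$ is a set consisting of exactly $D\theta_q$ variables from each cell $R_q$. The \emph{tests} are the following pairs $(t,c)$ of a set of variables and a number:
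\begin{itemize}
\item $(S\cup\{\bar R'_p\},\theta_0)$, where $R\to_aR'$, $\theta=\Phi_{a,p}$ and $S$ is a $\theta$-selection from $R$;
\item $(S,\frac{19}{20})$, where $S$ is a $\psi$-selection from some register.
\end{itemize}
Let $\Pi$ consist of the following pairs:
\begin{enumerate}[label=(\roman*)]
\item\label{fill} $(R_1\dots R_7R'_1\dots R'_{p-1},\ R'_p\bar R'_p)$, for all $R\to_aR'$ and all $p$;
\item\label{test} $(t,\ e_1\dots e_D)$ and $(t\cup J,\ e_0)$, for all tests $(t,c)$ and all $J\subseteq\{e_1,\dots,e_D\}$ with $|J|=cD$.
\end{enumerate}

\smallskip
\emph{A solution gives $\rho(\Pi)\geq2$.} Let $\gamma=a_1a_2\dots$ be a solution. Suppose that $W$ is closed and that $f(V)\leq\rho<2$ for all $f\in W$. Take $f\in W$ and a test $(t,c)$. Apply $(t,e_1\dots e_D)$ to $f$, let $J$ consist of the $cD$ heaviest of $e_1,\dots,e_D$, and apply $(t\cup J,e_0)$. The result has total weight at least $f(t)+c+1$, so $f(t)+c\leq\rho-1$. Write $f[R]=(f(R_1),\dots,f(R_7))$. By selecting the heaviest variables of each cell, we obtain, for all $f\in W$ and all $R\to_aR'$,
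\begin{equation}\label{tests}
f(\bar R'_p)+\Phi_{a,p}(f[R])\leq1\qquad\text{and}\qquad\psi(f[R])\leq\rho-1 .
\end{equation}

Starting from $f\in W$, apply the pairs \ref{fill} for $R\to_aR'$ with $p=1,\dots,7$ in turn. The weight $g$ obtained at step $p$ satisfies
\[
g(R'_p)\geq1-g(\bar R'_p)\geq\Phi_{a,p}(g[R])\geq\Phi_{a,p}(f[R]),
\]
and later steps do not decrease the weight of $R'_p$. So we end with $g\in W$ such that $g[R']\geq\Phi_a(f[R])$. Doing this for the letters $a_m,\dots,a_1$ in turn, we find $g\in W$ and a register $R$ with $g[R]\geq\Phi_{a_1}\circ\dots\circ\Phi_{a_m}(0)$. The maps are contractions in the maximum norm, so the right side tends to $\xi(\gamma)$ as $m$ grows. Now \eqref{tests} gives $1=\psi(\xi(\gamma))\leq\rho-1<1$, a contradiction.

\smallskip
\emph{No solution gives $\rho(\Pi)<2$.} By the compactness of $I^\omega$, there is $\delta\in(0,\frac1{100}]$ such that $\psi(\xi(\gamma))\leq1-3\delta$ for all $\gamma$. A \emph{profile} is a weight $\pi$ determined by $i\in\mathbb Z_3$, an index $p$ and an infinite word $a\gamma$, as follows. Let $b$ be the first letter of $\gamma$. The \emph{new} register $(i+1,a)$ \emph{holds} $a\gamma$, and the \emph{old} register $(i,b)$ holds $\gamma$. If $R$ holds $\alpha$, each variable in $R_q$ has weight $(\xi_q(\alpha)+\delta)/D$. The $p$th spare variable of the new register has weight $1-\xi_p(a\gamma)-\delta$. The variable $e_0$ has weight $1$, and each of $e_1,\dots,e_D$ has weight $1/D$. All other variables have weight $0$.

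Every profile $\pi$ and every test $(t,c)$ satisfy
\begin{equation}\label{slack}
\pi(t)+c\leq1-\delta/2 .
\end{equation}
For a $\psi$-selection, the left side is $\frac{19}{20}$ or $\psi(\xi(\alpha))+2\delta$ for some $\alpha$. For a test $(S\cup\{\bar R'_p\},c)$ with $\pi(\bar R'_p)=0$, it is at most $\frac14(\frac1{20}+\delta)+\frac1{20}$. If instead $\pi(\bar R'_p)>0$, then $R'$ is new and holds some $a\gamma$, while $R$ holds either $\gamma$ or nothing. The left side is then at most
\[
1-\xi_p(a\gamma)-\delta+\Phi_{a,p}(\xi(\gamma))+\delta/4=1-3\delta/4 .
\]

Let $W$ be the set of weights $f$ such that $f(V)\leq2-\delta/2$ and $f\leq\pi$ for some profile $\pi$. It contains $0$, and we show that it is closed. Take such $f$ and $\pi$, and let $(u,v)\in\Pi$. For a pair of type \ref{test}, let $g$ be $\pi$ on $uv$ and $0$ elsewhere. Then $g(v)=1$, and $g\in W$ by \eqref{slack}.

For a pair of type \ref{fill}, with $R=(i,b)\to_aR'$ and index $p$, let $\pi'$ be the profile determined by $i$, $p$ and the following word. If $R'$ holds a word in $\pi$, take that word. Otherwise, take $a\gamma$ if $R$ holds $\gamma$ in $\pi$, and take $aaa\dots$ if $R$ holds nothing. If both registers hold words in $\pi$, then $R$ is old and $R'$ is new, because the first coordinates lie in $\mathbb Z_3$. So in all cases, any word held by $R$ or $R'$ in $\pi$ is held by the same register in $\pi'$, and $\pi'\geq\pi$ on $u$. Let $g$ be $\pi'$ on $uv$ and $0$ elsewhere. Then $g(v)=1$ and $g(V)\leq1+13(\frac1{20}+\delta)\leq2-\delta/2$, so $g\in W$. Hence $W$ is closed, and $\rho(\Pi)\leq2-\delta/2$.
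\qed\end{proof}

\section{Conclusion and future work}

We gave a sound system for quantity approximate anonymity and inclusion atoms of all arities, and showed it to be complete up to the factor $K$. Exact implication is coNEXPTIME-complete for numbers in binary and has no axiomatization by rules between atoms with boundedly many premises. The rules that are sound for all $k$ are not recursively enumerable. Three questions remain.

The factor $K$ grows quickly with the number of variables, so \Cref{compl} is informative mainly for large parameters. We do not know whether an algorithm as in \Cref{alg} can achieve a factor that is independent of $N$.

The reductions in \Cref{nexp,undec} use an unbounded number of variables. It is open how hard exact implication is over a fixed set of variables, and which real numbers occur as exponents $\rho(\Pi)$.

Our results concern quantity approximations only. A ratio approximate anonymity atom could instead allow a given fraction of the rows to be suppressed, as is common in practical anonymization. Multiplying such a fraction by $K$ will usually make the atom trivial, so this variant appears to need other methods.

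\end{document}
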